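# Adaptation Breaks the Curse of Dimensionality in Causal Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic classification, agents who change causal features also change their outcomes. If outcomes are monotone and a hidden confounder matters only in a bounded region, some classifier makes no errors after adaptation. We determine how much data is needed to find a nearly perfect one when the outcome mechanism is an arbitrary unknown monotone function. Let $s$ be the amount by which agents can afford to raise each of their $d$ features beyond the width of the ambiguous region. Let $k=\ln(1/\varepsilon)/s$. First, for any norm cost and a broad class of known feature distributions, $k^{O(k)}\log d$ observational samples give post-adaptation error $\varepsilon$. The learner runs no experiments and is not told which features are causal. Second, for independent features, $\ell_p$ costs with $p>1$, and fixed $s$ and $\varepsilon$, we give polynomial-time learners that need no knowledge of the distribution. Finally, for small $s$ and $k\le\sqrt d$, every learner needs $e^{\Omega(k)}$ samples, even with experiments, and at $s=0$ it needs $e^{\Omega(\sqrt d)}$. Any fixed positive slack therefore reduces the dependence on dimension from exponential in $\sqrt d$ to logarithmic.

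## 1 INTRODUCTION

A published decision rule changes the people it evaluates. This is usually treated as an obstacle to learning (Hardt et al., 2016). When the features that agents change are causes of the outcome, it can also help. Góis et al. (2026) consider a monotone outcome mechanism with a hidden confounder whose influence is confined to an ambiguous region. They prove that if agents can afford to cross this region, a demanding causal classifier has zero error after adaptation.

That classifier is built from the true mechanism, and the authors leave the design of learning algorithms open. There are three reasons to expect difficulty:

- Learning a monotone function of $d$ features ordinarily takes a number of samples exponential in $\sqrt d$.
- Historical data need not reveal which features are causal.
- Agents move to the decision boundary, where a learned classifier is least reliable and where there may be no historical data.

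We show that all three can be overcome. For example, let features be uniform on $[0,1]^d$, let the cost be the $\ell_\infty$ norm, and let the ambiguous region have a small width $g$. At budget $g$ a perfect classifier exists, but reaching small constant error takes $e^{\Omega(\sqrt d)}$ samples. At budget $g+s$, for any fixed $s>0$, it takes $O(\log d)$ historical samples. We determine the trade-off between budget, error and sample size for every $\ell_p$ cost, up to logarithmic factors in the exponent. For uniform features, constant error and no ambiguity, the sample complexity at budget $\delta$ is

$$\exp\Big(\widetilde\Theta\big(\min\{\sqrt d,\ d^{1/p}/\delta\}\big)\Big).$$

## 2 RELATED WORK

We build on causal models of strategic behavior (Kleinberg and Raghavan, 2019; Miller et al., 2020; Horowitz and Rosenfeld, 2023), and most directly on Góis et al. (2026). Learning guarantees are known for linear and single-index mechanisms (Shavit et al., 2020; Shrivastava et al., 2026), and for a finite list of acceptance criteria (Ahmadi et al., 2022). Filmus et al. (2026) study learnability when adaptation leaves labels unchanged.

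Attias et al. (2025) showed that improvement can make learning easier. Sharma and Sun (2025) learn arbitrary concepts by memorization, with a sample size at least the number of small balls needed to cover most of the population. In our setting that number is exponential in $d$. Both papers let an agent choose the worst accepted point within reach. Our agents choose the cheapest one, as in Góis et al., and our proofs use this.

For static learning of monotone functions, the $\exp(\widetilde\Theta(\sqrt d))$ rate is classical (Bshouty and Tamon, 1996; Harms and Yoshida, 2022). Our lower bound adapts the random monotone formulas of Talagrand (1996) and Blum et al. (1998). The idea that monotone functions become simple when a small change of measure is allowed comes from sharp threshold theory (Friedgut, 1998; Dinur and Friedgut, 2009; Lifshitz, 2020).

The closest analytic result is due to Austin (2016): $\ell_\infty$-Lipschitz functions on product spaces are close in $L^1$ to functions of few coordinates. We need a nearly sharp covering bound in $L^q$ for large $q$, which we derive from the Fourier concentration theorem of Kelman et al. (2020). Related covering bounds concern bounded polynomials (Eskenazis et al., 2023) and Euclidean Lipschitz functions (Bizeul and Klartag, 2025).

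## 3 SETTING

An agent has features $X\in[0,L]^d$ and a hidden state $U$, with arbitrary dependence between them. At a point $x\in\mathbb R^d$, its outcome is $y(x,U)\in\{0,1\}$. This depends on $x$ only through an unknown nonempty set of **causal features** $x_c$. The other features are **spurious**. Historical data are independent copies of $(X,Y)$, where $Y=y(X,U)$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $C$ denotes an absolute constant that may change between statements.

A classifier $h$ has a closed acceptance region, and moving costs a norm $\|x'-x\|$. Let $\pi_h(x)$ be the cheapest accepted point under a fixed measurable tie-breaking rule. An agent with budget $\delta$ moves to $\pi_h(X)$ if this costs at most $\delta$. Otherwise it stays at $X$ and is rejected.

Let $\mathrm{err}_\delta(h)$ be the probability that the decision differs from the post-adaptation outcome. Our upper bounds control $\mathrm{Err}_\delta(h)=\sup_{\delta'\ge\delta}\mathrm{err}_{\delta'}(h)$, so they hold for all larger budgets at once. Directly from the definitions,

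$$\mathrm{Err}_\delta(h)\le \Pr[y(\pi_h(X),U)=0]+\Pr[Y=1,\ \|\pi_h(X)-X\|>\delta].\tag{1}$$

A classifier that rejects everything has error $\Pr[Y=1]$.

**Assumption 3.1.** (Monotone outcomes with gap $g$) Each $y(\cdot,u)$ is nondecreasing. There is a set $\mathcal U_0$ with $\Pr[U\notin\mathcal U_0]\le\beta$ such that

$$y(x,u)\le y(x+g\mathbf 1,u')\qquad\text{for all }x\text{ and all }u,u'\in\mathcal U_0 .$$

The institution thus knows the favorable direction of each feature, but not whether the feature matters.

Góis et al. (2026, Assumption 4.2) require every ambiguous point to lie within a fixed $\ell_p$ distance of a point that is positive for all $u$. Call that distance $g$. Since $\|v\|_p\le g$ implies $v\le g\mathbf 1$, their monotone model satisfies Assumption 3.1 with $\beta=0$. Allowing $\beta>0$ accommodates unbounded outcome noise, which can be included in $U$.

The **reach** of a budget is the largest $\rho$ such that every $v\in[0,\rho]^d$ has $\|v\|\le\delta$. For the $\ell_p$ norm, $\rho=\delta d^{-1/p}$. The budget has **slack** $s$ if $\rho\ge g+s$.

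Some condition on the population is necessary. Let $X$ be uniform on the middle layer of $\{0,1\}^d$, and let the positive region be the upward closure of a random subset of that layer. With an $\ell_\infty$ budget below $1$, no negative agent can improve. Every unseen point is then misclassified with probability at least $1/2$.

To state our condition, put $\bar t=\min(t,1-t)$ and $\kappa(t)=\bar t\log_2(2/\bar t)$, so that $\bar t\le\kappa(t)\le1$. Let $\mathcal S_m$ be the convex set of Lipschitz functions $f:[0,1]^m\to[-1,1]$ with

$$\sum_{i=1}^m\kappa(\omega_i)\,|\partial_if(\omega)|\le1\quad\text{almost everywhere.}$$

It contains every $[-1,1]$-valued function that is 1-Lipschitz for $\ell_\infty$.

**Assumption 3.2.** (Bounded sensitivity) $X=\Gamma(\omega)$, where $\omega$ has density at most $\Lambda$ on $[0,1]^m$, the map $\Gamma$ takes values in $[0,L]^d$, and $\Gamma_l/L\in\mathcal S_m$ for every feature $l$.

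Uniform features have $L=\Lambda=1$ and $m=d$. More generally, consider any acyclic structural model $X_l=F_l(X_{\mathrm{pa}(l)},\omega_l)\in[0,1]$ with independent uniform noises. If $F_l$ is 1-Lipschitz in its noise and $\gamma$-Lipschitz for $\ell_\infty$ in its parents, with $\gamma<1$, then $L=1/(1-\gamma)$ works. Features may also share noises, and $\Lambda$ allows selection bias.

The weight $\kappa$ admits Gaussian noise. The Gaussian quantile function satisfies $\kappa(t)(\Phi^{-1})'(t)=O(\sqrt{\ln(1/\bar t)})$. Hence a linear Gaussian model whose coefficient rows have bounded $\ell_1$ norm has $L=O(\sqrt{\ln m})$, after translating the features and clipping the noises at $\pm3\sqrt{\ln m}$.

**Main idea.** The institution does not have to predict outcomes. It only needs a conservative estimate of how far each agent must move, accurate to within the slack. This distance is Lipschitz for $\ell_\infty$, however complicated the mechanism is. We show that a small family of functions approximates all such distances on nearly all of the population. We then select an estimate from historical data, and build a classifier whose own incentives keep agents away from the points where the estimate is wrong.

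## 4 LEARNING TO MOVE AGENTS OUT OF THE AMBIGUOUS REGION

We begin with the quantity to be estimated.

**Definition 4.1.** (Deficit) A *deficit function* is a nonincreasing $\psi:\mathbb R^d\to\mathbb R$ with $\psi(x+t\mathbf 1)=\psi(x)-t$ for all real $t$. We also admit the constant $+\infty$. Let $\mathcal D$ be the set of deficit functions with $|\psi|\le L$ on $[0,L]^d$. The *true deficit* is

$$\varphi(x)=\inf_{z\in Z}\ \max_{l\text{ causal}}(z_l-x_l),\qquad Z=\{z\in[0,L]^d:\ y(z,u)=1\text{ for some }u\in\mathcal U_0\}.$$

A point $x$ is *safe* if $\varphi(x)<-g$.

Finite deficit functions are 1-Lipschitz for $\ell_\infty$, and are closed under maxima and convex combinations. We have $\varphi\in\mathcal D$ unless $Z$ is empty, in which case $\varphi\equiv+\infty$. A safe point exceeds some $z+g\mathbf 1$, with $z\in Z$, on every causal feature. Therefore, when $U\in\mathcal U_0$,

$$Y=1\ \Rightarrow\ \varphi(X)\le0,\qquad\qquad x\text{ safe}\ \Rightarrow\ y(x,U)=1.\tag{2}$$

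The following bound is the source of the logarithmic dependence on dimension.

**Theorem 4.2.** (Entropy under bounded sensitivity) *Let $q\ge2$, $0<\zeta\le1$ and $k=q/\zeta$. Every nonempty convex $\mathcal K\subseteq\mathcal S_m$ contains a $\zeta$-net $\mathcal N$ for the norm of $L^q([0,1]^m)$ with*

$$\ln|\mathcal N|\le k^{Ck}\ln(2m).$$

*Proof in Appendix A.*

An $L^1$ bound alone would lead to sample sizes exponential in a power of $1/\varepsilon$. Taking $q$ of order $\ln(1/\varepsilon)$ avoids this.

**Corollary 4.3.** (Few deficits suffice) *Under Assumption 3.2, let $0<a\le L$, $0<b\le e^{-2}$ and $k=(eL/a)\ln(\Lambda/b)$. There is a family $\mathcal C\subseteq\mathcal D$, depending only on $L,a,b$ and the law of $X$, with $\ln|\mathcal C|\le k^{Ck}\ln(2m)$, such that every $\psi\in\mathcal D$ has some $\psi^*\in\mathcal C$ with*

$$\Pr[|\psi^*(X)-\psi(X)|>a]\le b.$$

*Proof in Appendix A.*

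Call a finite family of deficit functions *$(a,b)$-accurate* if it contains such an approximation to $\varphi$. We always add $+\infty$ to the family, and regard it as an exact approximation when $\varphi\equiv+\infty$.

Because of the confounder, the data need not identify the accurate member. Instead we combine several members, each of which retains almost all past successes. This is a tolerant version of the classical closure algorithm, which Attias et al. (2025) also use.

**Lemma 4.4.** (Conservative estimation) *Suppose Assumption 3.1 holds with $\beta\le\eta^2$, where $0<\eta\le1/2$. Let $\mathcal C$ be $(a,\eta^2)$-accurate and let $\theta\in\mathbb R$. From $n\ge2\eta^{-5}\ln(2|\mathcal C|/\eta)$ historical samples, one can find, with probability at least $1-\eta$, a maximum $\psi$ of at most $2/\eta$ members of $\mathcal C$ such that*

$$\Pr[Y=1,\ \psi(X)>a]\le8\eta,\qquad \Pr[\psi(X)\le\theta,\ \varphi(X)>\theta+a]\le3\eta.\tag{3}$$

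*This takes $\mathrm{poly}(n,|\mathcal C|)$ operations and function evaluations. Proof in Appendix B.*

This estimate provides a good recommended destination for most agents. But agents take the cheapest accepted point, and all of them might prefer the few recommendations that are wrong. The next lemma removes this problem for every cost.

Let $G\subset\mathbb R^d$ be finite. For $A\subseteq G$, let $h_A$ accept $x$ exactly when $x\ge z$ for some $z\in A$. Let $\mu_A$ be the law of the lexicographically first $z\in A$ with $z\le\pi_{h_A}(X)$, and set $\mu_\varnothing=0$.

**Lemma 4.5.** (Steering) *For every finite measure $\nu$ on $G$ and every $K>0$, there is a random set $A\subseteq G$ with*

$$\mathbb E\,\mu_A(z)\le K\nu(z)\quad\text{for all }z\in G,\qquad\qquad\mathbb E\,\nu(G\setminus A)\le1/K.$$

*Proof in Appendix B.*

Together these results give our main theorem.

**Theorem 4.6.** (Learnability after adaptation) *Let $0<\varepsilon\le1/2$ and $0<s\le L$. Suppose Assumptions 3.1 and 3.2 hold with $\beta\le(\varepsilon/12)^4$, and the budget $\delta$ has slack $s$. Put*

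$$k=\frac Ls\ln\frac{2\Lambda}{\varepsilon}.$$

*There is a learner that knows the law of $X$, the cost and its tie-breaking rule, and $L,g,s,\varepsilon$, and that uses*

$$n\le k^{Ck}\ln(2m)$$

*historical samples to output a monotone classifier $h$ with $\mathbb E\,\mathrm{Err}_\delta(h)\le\varepsilon$. Proof in Appendix B.*

The expectation is over the sample and the learner's randomness. The deployed classifier is deterministic. For fixed $L,\Lambda,s,\varepsilon$ and $m=\mathrm{poly}(d)$, the sample size is $O(\log d)$. For the Gaussian models of Section 3 it is $m^{o(1)}$.

The learner never identifies the causal features. This is consistent with Miller et al. (2020), who show that incentivizing improvement requires causal knowledge: Assumption 3.1 supplies all the knowledge that is used.

## 5 LEARNING WITHOUT KNOWLEDGE OF THE POPULATION

Theorem 4.6 uses the law of $X$ and solves a very large linear program. We now give conditions under which neither is needed. Call a feature *regular* if its quantile function is $L$-Lipschitz. For example, it may be supported on an interval and have density at least $1/L$ there.

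**Theorem 5.1.** (Unknown populations and polynomial time) *Let the cost be the $\ell_p$ norm, and let $0<\varepsilon\le1/2$. Suppose Assumption 3.1 holds with $\beta=0$, and $\delta$ has slack $s\in(0,L]$. In each case below, a learner that knows only the numerical parameters attains $\mathbb E\,\mathrm{Err}_\delta(h)\le\varepsilon$ from historical data.*

1. *If $p=\infty$ and $X_c$ satisfies Assumption 3.2, then $k^{Ck}\ln(2m)$ samples suffice, where $k=\frac Ls\ln\frac{2\Lambda dL}{s\varepsilon}$.*
2. *If $p=\infty$ and the causal features are independent and regular, then $C_1\ln(2d)$ samples and time $(2d)^{C_1}$ suffice, where $C_1$ depends only on $L/s$ and $\varepsilon$.*
3. *If $1<p<\infty$, all features are independent, the causal ones are regular, and $d\ge d_0(p,L,g,s,\varepsilon)$, then the bounds of case 2 hold.*

*Proof in Appendix C.*

In the first two cases, the spurious features may depend on each other, on $X_c$ and on $U$ in any way. In the third, which includes Euclidean cost, the classifier either rejects everyone or imposes a bounded number of single-feature thresholds and one threshold on the average of the other features.

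## 6 THE PRICE OF A SMALL BUDGET

Our lower bound applies to stronger learners. An *experimenter* meets $n$ agents in sequence. It sees each agent's $X$ and $U$, dictates any move of cost at most $\delta$, and observes the resulting outcome. It then outputs a classifier. This includes both historical sampling and adaptive deployment of classifiers.

**Theorem 6.1.** (Lower bound with experiments) *Let $1\le p\le\infty$, let $g,s\ge0$ with $g+s\le1/100$, and let the $\ell_p$ budget be $\delta=(g+s)d^{1/p}$. Let $X$ be uniform on $[0,1]^d$ and let $U$ be an independent fair bit. Suppose an experimenter attains $\mathbb E\,\mathrm{err}_\delta(h)\le\varepsilon\le1/576$ for every mechanism satisfying Assumption 3.1 with $\beta=0$. Then*

$$n+1\ge\frac{\sqrt\varepsilon}{2}\exp\left(c\min\Big\{\sqrt d,\ \frac{\ln(1/\varepsilon)}{s}\Big\}\right),\qquad c=\frac1{5000}.$$

*For $s=0$ the minimum is $\sqrt d$. Every mechanism used in the proof admits a classifier of zero error. Proof in Appendix D.*

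For $s\le c$ and $k=\ln(1/\varepsilon)/s\le\sqrt d$, the optimal sample size $n^*$ for uniform features therefore satisfies

$$\tfrac12e^{ck/2}\ \le\ n^*+1\ \le\ k^{Ck}\ln(2d).$$

Up to the factor $\ln k$ in the exponent and the factor $\ln(2d)$, this is $(1/\varepsilon)^{\Theta(1/s)}$. The inverse slack takes the place that dimension has in ordinary nonparametric rates.

**Corollary 6.2.** (Trade-off between budget and data) *For uniform features, $g=\beta=0$, $\varepsilon=1/576$, $1\le p\le\infty$ and $0<\delta\le d^{1/p}/100$, put $D=\min\{\sqrt d,\ d^{1/p}/\delta\}$. Then*

$$cD-C\le\ln(n^*+1)\le CD\ln(2d).$$

*Proof in Appendix D.*

In particular, the factor $d^{1/p}$ in the required budget is unavoidable. A constant Euclidean budget leaves the curse of dimensionality in place.

## 7 CONCLUSION

Adaptation can replace an enormous amount of data. Once agents can move slightly beyond the ambiguous region, a nearly perfect classifier can be learned for any monotone mechanism from logarithmically many historical outcomes. The guarantee holds under hidden confounding and without causal discovery, and its dependence on slack and error is nearly optimal in the exponent.

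The results have limitations. The constants are not practical, and our polynomial-time learners require independence. Our classifiers may also ask agents to raise spurious features, which wastes effort. Removing the factor $\ln k$, finding efficient learners for correlated populations, and minimizing the burden on agents remain open.

---

# Supplementary Materials

## A Entropy under bounded sensitivity

Until the proof of Corollary 4.3, expectations and norms refer to uniform measure. For a real function on $\{0,1\}^N$, let

$$I(f)=\sum_i\mathbb E|f(x)-f(x\oplus e_i)|.$$

For Boolean $f$ this is the total influence, and $\sum_S|S|\hat f(S)^2=I(f)/4$. We use the following published result.

**Theorem A.1.** (Kelman et al., 2020, Theorem 1.2) *For each $\alpha>0$ there is $C_\alpha$ with the following property. If $f:\{0,1\}^N\to\{0,1\}$ is nonconstant and $\tilde I=I(f)/\mathrm{Var}(f)$, then the Fourier coefficients with*

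$$|\hat f(S)|\le2^{-C_\alpha\tilde I\ln(1+\tilde I)}$$

*have total squared mass at most $\alpha\mathrm{Var}(f)$.*

Fix $\gamma=1/500$.

**Lemma A.2.** (Relative approximation of sets) *For $K\ge2$ there is a family $\mathcal B$ of Boolean functions on $\{0,1\}^N$, containing $0$, with $\ln|\mathcal B|\le K^{CK}\ln(2N)$, such that every Boolean $f$ with $I(f)\le K\,\mathbb Ef$ is within $L^1$ distance $\gamma\,\mathbb Ef$ of $\mathcal B$.*

*Proof.* Put $\alpha=\gamma/12$. The two constant functions handle the cases $\mathbb Ef=0$ and $\mathbb Ef\ge1-\alpha$. Otherwise $\mathrm{Var}(f)\ge\alpha\mathbb Ef$, so $\tilde I\le K/\alpha$. Let

$$\tau=2^{-C_\alpha(K/\alpha)\ln(1+K/\alpha)}.$$

Delete the Fourier coefficients of magnitude at most $\tau$, and those of degree above $K/\alpha$. Each group has squared mass at most $\alpha\mathbb Ef$, by Theorem A.1 and Markov's inequality respectively. At most $\tau^{-2}$ coefficients remain.

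Round the remaining coefficients toward zero to multiples of $\sqrt\alpha\,\tau$. The squared error in coefficient $S$ is at most $\alpha\tau^2\le\alpha\hat f(S)^2$. The resulting polynomial $P$ therefore has $\|f-P\|_2^2\le3\alpha\mathbb Ef$. So $1\{P\ge1/2\}$ differs from $f$ with probability at most $12\alpha\mathbb Ef$.

The number of possible polynomials is at most

$$\Big((N+1)^{K/\alpha}\cdot\frac{3}{\sqrt\alpha\,\tau}\Big)^{\tau^{-2}},$$

which gives the stated size. ∎

**Lemma A.3.** (Binary digits) *Let $\omega^{ij}$ be $\omega$ with the $j$-th binary digit of $\omega_i$ flipped. Every Lipschitz $v:[0,1]^m\to\mathbb R$ satisfies*

$$\sum_{i=1}^m\sum_{j\ge1}\mathbb E|v(\omega)-v(\omega^{ij})|\le2\,\mathbb E\sum_i\kappa(\omega_i)|\partial_iv(\omega)|.$$

*Proof.* Fix all coordinates but the $i$-th. Bound each difference by the integral of $|\partial_iv|$ over the segment joining $\omega_i$ to its flip. That segment contains a given $t$ with probability

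$$2\,\mathrm{dist}(t,2^{1-j}\mathbb Z)\le2\min(\bar t,2^{-j}).$$

Write $\log_2(1/\bar t)=J+r$, with $J$ an integer and $0\le r<1$. Then

$$\sum_{j\ge1}\min(\bar t,2^{-j})=\bar t\,(J+2^r)\le\bar t\,(J+1+r)=\kappa(t).$$

Integrate and sum over $i$. ∎

Fix $q,\zeta,k$ as in Theorem 4.2. Since $\ln(2/\zeta)\le1/\zeta$, we have $(2/\zeta)^q\le e^k$. Write $u^{[q]}=|u|^q\operatorname{sign}(u)$ for the Mazur map.

**Lemma A.4.** (Relative approximation of residuals) *There is a family $\mathcal V$ with $\ln|\mathcal V|\le k^{Ck}\ln(2m)$ such that, whenever $u\in2\mathcal S_m$ and $\|u\|_q\ge\zeta$, some $\hat v\in\mathcal V$ satisfies*

$$\|u^{[q]}-\hat v\|_1\le\tfrac1{100}\|u^{[q]}\|_1.\tag{4}$$

*Proof.* Put $v=u^{[q]}$, $M=\|v\|_1\ge\zeta^q$ and $\sigma=\gamma\zeta^q\le\gamma M$.

*Step 1: discretize the domain.* Let $\bar v$ be the conditional expectation of $v$ given the first $2B$ digits of each coordinate. On the box $[2^{-B},1-2^{-B}]^m$ we have $\kappa(\omega_i)\ge2^{-B}$, so $\sum_i|\partial_iv|\le q2^{q+B}$. Thus $v$ oscillates by at most $q2^{q-B}$ on each cell in that box. The complement has measure at most $2m2^{-B}$, and $|v|\le2^q$. Hence

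$$\|v-\bar v\|_1\le2^{q-B}(q+4m)\le\sigma$$

for a suitable $B=O(k+\ln(2m))$.

Regard $\bar v$ as a function of $N=2Bm$ bits. Conditioning commutes with flipping a retained digit. Jensen's inequality and Lemma A.3 therefore give

$$I(\bar v)\le4q\,\mathbb E|u|^{q-1}\le4q\|u\|_q^{q-1}\le4kM.$$

*Step 2: discretize the range.* For $t\in(0,\sigma)$ and integers $0\le j\le2^q/\sigma$, set

$$f_j^\pm=1\{\pm\bar v>t+j\sigma\},\qquad v_t=\sigma\sum_j(f_j^+-f_j^-).$$

Then $|v_t-\bar v|\le\sigma$, and so

$$\sigma\sum_{j,\pm}\mathbb Ef_j^\pm=\|v_t\|_1\le2M.$$

The thresholds separating two real numbers have total length equal to their difference. Thus $\int_0^\sigma\sum_{j,\pm}I(f_j^\pm)\,dt=I(\bar v)$. Choose $t$ with $\sigma\sum_{j,\pm}I(f_j^\pm)\le4kM$.

*Step 3: approximate the levels.* Put $K=4k/\gamma$. Replace by zero every level with $I(f_j^\pm)>K\,\mathbb Ef_j^\pm$. This changes $v_t$ by at most $4kM/K=\gamma M$ in $L^1$. Replace the other levels using Lemma A.2, at a further cost of at most $2\gamma M$. The total error from all three steps is at most $5\gamma M=M/100$.

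The approximant is specified by a list of at most $2(e^k/\gamma+1)$ members of $\mathcal B$. Let $\mathcal V$ consist of the functions given by all such lists. Since $\ln(2N)=O(\ln k+\ln(2m))$, it has the claimed size. ∎

**Proof of Theorem 4.2.** We first show that for all real $u,u'$,

$$|u-u'/q|^q\le e^{-1/2}|u|^q+3e\,\big|u^{[q]}-u'^{[q]}\big|.\tag{5}$$

Write $D=|u^{[q]}-u'^{[q]}|$.

- If $D\le|u|^q/2$, then either $u=u'=0$ or $u'/u\in[1/2,3/2]$. The left side is at most $(1-\frac1{2q})^q|u|^q\le e^{-1/2}|u|^q$.
- Otherwise $|u|^q\le2D$ and $|u'|^q\le3D$. The left side is at most $(1+1/q)^q\,3D\le3eD$.

Now let $\mathcal N_0$ consist of one member of $\mathcal K$. To form $\mathcal N_{r+1}$, keep $\mathcal N_r$ and consider each pair $(f_0,\hat v)\in\mathcal N_r\times\mathcal V$. If some $f'\in\mathcal K$ makes $u=f'-f_0$ satisfy (4), choose one such $f'$ and add

$$f_0+(f'-f_0)/q.$$

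This point belongs to $\mathcal K$ by convexity. Also $|\mathcal N_r|\le(|\mathcal V|+1)^r$.

Suppose $f\in\mathcal K$ and $f_0\in\mathcal N_r$, and that $u=f-f_0$ has $\|u\|_q>\zeta$. Then $u\in2\mathcal S_m$, so Lemma A.4 supplies some $\hat v$. Let $f'$ be the function chosen for $(f_0,\hat v)$, and put $u'=f'-f_0$. Both $u$ and $u'$ satisfy (4), so

$$\|u'\|_q^q\le\tfrac{101}{99}\|u\|_q^q,\qquad \|u^{[q]}-u'^{[q]}\|_1\le0.021\,\|u\|_q^q.$$

Integrating (5) gives $\|u-u'/q\|_q^q\le0.8\,\|u\|_q^q$. By induction,

$$\mathrm{dist}_{L^q}(f,\mathcal N_r)^q\le\max\{\zeta^q,\ 0.8^r\,2^q\}.$$

For $r=\lceil5k\rceil$ we have $0.8^r\le e^{-k}\le(\zeta/2)^q$, so $\mathcal N_r$ is the required net. ∎

**Proof of Corollary 4.3.** Let $\psi\in\mathcal D$. At a point where both $\Gamma$ and $\psi\circ\Gamma$ are differentiable, take the direction

$$w_i=\kappa(\omega_i)\operatorname{sign}\partial_i(\psi\circ\Gamma)(\omega).$$

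For almost every such point, Assumption 3.2 gives $\|\Gamma(\omega+tw)-\Gamma(\omega)\|_\infty\le Lt+o(t)$ as $t\downarrow0$. Since $\psi$ is 1-Lipschitz,

$$\sum_i\kappa(\omega_i)|\partial_i(\psi\circ\Gamma)|\le L.$$

So $\{\psi\circ\Gamma/L:\psi\in\mathcal D\}$ is a convex subset of $\mathcal S_m$.

Apply Theorem 4.2 with $q=\ln(\Lambda/b)$ and $\zeta=a/(eL)$, and choose a preimage in $\mathcal D$ of each net point. By Markov's inequality and the density bound, the approximation error exceeds $a$ with probability at most $\Lambda e^{-q}=b$. This property refers only to the law of $X$, so a smallest family having it can be chosen from that law. ∎

## B Learnability after adaptation

**Proof of Lemma 4.4.** Write $\widehat\Pr$ for empirical probability. Call $\psi'\in\mathcal C$ *admissible* if

$$\widehat\Pr[Y=1,\ \psi'(X)>a]\le3\eta^2.$$

Start with any admissible $\psi$. While some admissible $\psi'$ has $\widehat\Pr[\psi\le\theta<\psi']>\eta$, replace $\psi$ by $\max(\psi,\psi')$. Each step lowers $\widehat\Pr[\psi\le\theta]$ by more than $\eta$. The output is therefore a maximum of at most $1+1/\eta\le2/\eta$ members.

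Consider all events $\{Y=1,\psi'>a\}$ and $\{\psi\le\theta<\psi'\}$, where $\psi'\in\mathcal C$ and $\psi$ is a maximum of at most $2/\eta$ members. There are at most $2|\mathcal C|^{3/\eta}$ of them. By Hoeffding's inequality, all their empirical probabilities are accurate to within $\eta^2$, except with probability

$$4|\mathcal C|^{3/\eta}e^{-2n\eta^4}\le\eta.$$

Assume they are. Let $\psi^*$ be the accurate member. By (2), $\Pr[Y=1,\psi^*>a]\le\beta+\eta^2\le2\eta^2$, so $\psi^*$ is admissible.

Every admissible $\psi'$ has $\Pr[Y=1,\psi'>a]\le4\eta^2$, and a union bound gives the first part of (3). At termination,

$$\Pr[\psi\le\theta,\ \varphi>\theta+a]\le\Pr[\psi\le\theta<\psi^*]+\Pr[\psi^*\le\theta,\ \varphi>\theta+a]\le\eta+2\eta^2\le3\eta.\qquad∎$$

**Proof of Lemma 4.5.** The argument follows the minimax proof of the hard-core lemma (Impagliazzo, 1995). Suppose the claim fails. Then the convex hull of the finitely many vectors $(\mu_A,\nu(G\setminus A))$ contains no point coordinatewise at most $(K\nu,1/K)$. Strict separation gives weights $w:G\to[0,\infty)$ and $w_0\ge0$ such that, for every $A$,

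$$\langle w,\mu_A\rangle+w_0\,\nu(G\setminus A)>K\langle w,\nu\rangle+w_0/K.$$

Take $A=\{z:w(z)\le K\langle w,\nu\rangle\}$. The measure $\mu_A$ is supported on $A$ and has mass at most one, so $\langle w,\mu_A\rangle\le K\langle w,\nu\rangle$. Markov's inequality gives $\nu(G\setminus A)\le1/K$; this mass is zero if $\langle w,\nu\rangle=0$. These two bounds contradict the strict inequality. ∎

**Proof of Theorem 4.6.** Put $a=s/4$ and $\eta=(\varepsilon/12)^2$. Corollary 4.3 gives an $(a,\eta^2)$-accurate family of log-size at most $k^{Ck}\ln(2m)$. Apply Lemma 4.4 with $\theta=a$. Since $1/\varepsilon\le e^k$, the sample size is as claimed. Assume (3) holds, which fails with probability at most $\eta$.

Let $T(x)$ be $x+(g+3a)\mathbf 1$ rounded up to the grid $a\mathbb Z^d$. Then $T(x)-x\in[0,g+s]^d$, so the move is affordable. If $\varphi(x)\le2a$, then $\varphi(T(x))\le-g-a$, so $T(x)$ is safe.

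On the finite set $G=T([0,L]^d)$, define

$$\nu(z)=\Pr[\psi(X)\le a,\ T(X)=z].$$

By (3), the unsafe points have $\nu$-mass at most $3\eta$. The learner knows $\nu$ and every $\mu_A$. It draws $A$ from Lemma 4.5 with $K=\eta^{-1/2}$ and deploys $h_A$. We bound the two terms of (1), in expectation over $A$.

*False positives.* Any point above a safe point is safe. By (2), the first term is at most $\beta+3K\eta$.

*False negatives.* An agent with $T(X)\in A$ can afford acceptance. A rejected positive agent therefore has either $\psi(X)>a$, or $\psi(X)\le a$ and $T(X)\notin A$. The second term is at most $8\eta+1/K$.

Including the failure probability, $\mathbb E\,\mathrm{Err}_\delta(h_A)\le4\sqrt\eta+10\eta\le\varepsilon$. ∎

## C Unknown populations

We first construct $(a,\eta^2)$-accurate families without knowing the population, for $a\le L$ and $\eta\le1/3$. All their finite members are bounded by $4L$ on $[0,L]^d$. Since $+\infty$ is always included, we may assume $\varphi\in\mathcal D$ when checking accuracy.

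### C.1 A family for all models of bounded sensitivity

Apply Theorem 4.2 to the nonnegative members of $\mathcal S_m$, with $q=\ln(2\Lambda d/\eta^2)$ and $\zeta=a/(3eL)$. Call the net $\mathcal N$.

For each nonempty $S\subseteq[d]$ and each $\tilde\Gamma\in(L\mathcal N)^S$, apply Corollary 4.3 in $\mathbb R^S$ to $\tilde\Gamma$ with uniform noise. Use accuracy $a/3$ and failure probability $\eta^2/(2\Lambda)$. Let $\mathcal C$ be the union of these at most $(|\mathcal N|+1)^d$ families, viewed as functions on $\mathbb R^d$.

Take $S$ to be the causal set, so that $X_c=\Gamma(\omega)$. By Markov's inequality and a union bound, there are $\tilde\Gamma$ and $\psi^*\in\mathcal C$ with

$$\|\Gamma-\tilde\Gamma\|_\infty\le a/3,\qquad|\psi^*(\tilde\Gamma)-\varphi(\tilde\Gamma)|\le a/3$$

at every $\omega$ outside a set of Lebesgue measure $\eta^2/\Lambda$. Both deficits are 1-Lipschitz, so $|\psi^*(X)-\varphi(X)|\le a$ with probability at least $1-\eta^2$.

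With $k=(L/a)\ln(2\Lambda d/\eta)$ we have $d\le e^k$, and hence $\ln|\mathcal C|\le k^{Ck}\ln(2m)$.

### C.2 An explicit family for independent causal features

Austin (2016, Theorem 1.1) proves the following for the cube. For each $\xi>0$ there is $K(\xi)$ such that, for every $N$ and every $f:[0,1]^N\to\mathbb R$ that is 1-Lipschitz for $\ell_\infty$, some set $J$ of at most $K(\xi)$ coordinates satisfies $\|f-\mathbb E[f\mid\omega_J]\|_1<\xi$.

Apply this to $\varphi/L$ composed with the quantile functions of the causal features. We obtain a causal set $J_0$, of size bounded in terms of $L/a$ and $\eta$, with

$$\mathbb E|\varphi(X)-\tilde\varphi(X_{J_0})|\le a\eta^2/6.$$

Here $\tilde\varphi$ is $\varphi$ averaged over the other causal features. It is nonincreasing and 1-Lipschitz on $\mathbb R^{J_0}$.

We next turn $\tilde\varphi$ into a deficit function. Put $K_0=\lceil5L^2/(a\eta)^2\rceil$. If there are fewer than $K_0$ causal features, simply set $\psi_0=\varphi$. Otherwise choose a set $J_1$ of $K_0$ causal features and define

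$$\tau(x)=\frac1{K_0}\sum_{l\in J_1}(x_l-\mathbb EX_l),\qquad\psi_0(x)=\tilde\varphi\big(x_{J_0}-\tau(x)\mathbf 1\big)-\tau(x).$$

As a function of $\tau$, the last expression has slopes in $[-1,0]$. Thus $\psi_0$ is a deficit function, and $|\psi_0-\tilde\varphi|\le|\tau|$. Markov's and Chebyshev's inequalities give

$$\Pr[|\psi_0(X)-\varphi(X)|>2a/3]\le\eta^2.$$

In either case, $\psi_0$ is bounded by $2L$ on the cube and depends on a set $J$ of at most $K=K(L/a,\eta)$ features.

Let $G$ consist of the points $x+\psi_0(x)\mathbf 1$, for $x\in[0,L]^J$, rounded up to $(a/3)\mathbb Z^J$. Then $G\subset[-2L,4L]^J$. Put

$$\psi_{J,G}(x)=\min_{z\in G}\max_{l\in J}(z_l-x_l).$$

Every $z\in G$ has $\psi_0(z)\le0$, so $\psi_0\le\psi_{J,G}$. Using the point of $G$ obtained from $x$ gives $\psi_{J,G}\le\psi_0+a/3$ on the cube.

Now take all $\psi_{J,G}$ with $1\le|J|\le K$ and $G$ a nonempty subset of the grid in $[-2L,4L]^J$. This family is $(a,\eta^2)$-accurate. It has $O_{L/a,\eta}(d^K)$ members, each evaluated in $O_{L/a,\eta}(1)$ operations.

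### C.3 Proof of Theorem 5.1

**Cases 1 and 2.** Put $a=s/5$, $\Theta=a\mathbb Z\cap[-4L,5L]$ and $\eta=\varepsilon/(12|\Theta|)$. Use the family from C.1 or C.2 respectively. Run Lemma 4.4 for every $\theta\in\Theta$, and let $\psi$ be the maximum of the outputs. The sample and time bounds follow from the sizes of the families.

With probability at least $1-\eta|\Theta|$, all runs succeed. Then $\Pr[Y=1,\psi>a]\le8\eta|\Theta|$. If $\psi\equiv+\infty$, reject everyone; this bound already controls the error. Otherwise, apply (3) at the smallest $\theta\in\Theta$ with $\theta\ge\psi(X)$, and take a union bound over $\Theta$. This gives

$$\Pr[\varphi(X)\ge\psi(X)+2a]\le3\eta|\Theta|.$$

Put $\alpha=a/(5L)$, and accept $x$ exactly when

$$\hat\psi(x):=(1-\alpha)\psi(x)-\frac\alpha d\sum_lx_l+g+3a\le0.$$

On the cube, $\psi+g+2a\le\hat\psi\le\psi+g+4a$.

The function $\hat\psi$ is a deficit function that is strictly decreasing in every coordinate. If $t=\hat\psi(x)>0$, then $x+t\mathbf 1$ is accepted. Every other point within $\ell_\infty$ distance $t$ of $x$ lies below it and is rejected. Hence

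$$\pi_h(x)=x+\max\{\hat\psi(x),0\}\mathbf 1.$$

If $\varphi(X)<\psi(X)+2a$, this destination is safe. If $\psi(X)\le a$, it costs at most $g+5a\le\delta$. By (1), the expected error is at most $12\eta|\Theta|=\varepsilon$.

**Case 3.** Put $a=s/6$ and $\eta=(\varepsilon/12)^2$. Run Lemma 4.4 with $\theta=a$ and the family from C.2, and assume it succeeds. Membership in $R=\{\psi\le a\}$ depends on a set $J$ of at most $2K/\eta$ features.

Draw $r=\lceil\eta^{-1/2}\rceil$ fresh samples. If none lies in $R$, reject everyone. By (3), the contribution of this case to the expected error is at most

$$8\eta+\Pr[R](1-\Pr[R])^r\le8\eta+1/r.$$

Otherwise let $W$ be the first sample in $R$. Write $\operatorname{av}(x)$ for the average of the coordinates outside $J$. Accept $x$ exactly when

$$x_J\ge W_J+(g+3a)\mathbf 1\quad\text{and}\quad\operatorname{av}(x)\ge\operatorname{av}(W)+g+4a.$$

By strict convexity of $|\cdot|^p$, the cheapest move raises the coordinates in $J$ as needed, and raises all the others by the positive part of

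$$t=g+4a+\operatorname{av}(W)-\operatorname{av}(X).$$

The selection of $W$ does not affect its coordinates outside $J$. By Chebyshev's inequality, $t\in[g+3a,g+5a]$ except with probability $L^2/(2a^2(d-|J|))$. This is at most $\eta$ for large $d$. On that event, again for large $d$,

$$\|\pi_h(X)-X\|_p^p\le|J|(L+g+3a)^p+d(g+5a)^p\le d(g+s)^p\le\delta^p.$$

So the agent is accepted, at a point above $(W_J,X_{J^c})+(g+3a)\mathbf 1$. This point is safe unless $\varphi(W_J,X_{J^c})>2a$.

Splicing the $J$-coordinates of any one fresh sample with $X_{J^c}$ gives a vector with the law of $X$. By (3) and a union bound over the $r$ samples, the last exception has probability at most $3r\eta$. Including the failure probability of Lemma 4.4, the total expected error is at most

$$10\eta+1/r+3r\eta\le13\eta+4\sqrt\eta\le\varepsilon.\qquad∎$$

## D Lower bound

**Proof of Theorem 6.1.** We draw the mechanism at random and show that its outcomes are almost indistinguishable from independent coins.

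*Step 1: the mechanism.* Put

$$\lambda_0=24\varepsilon,\qquad w=\Big\lfloor\min\Big\{\sqrt d,\ \frac{\ln(1/\lambda_0)}s\Big\}\Big\rfloor\ge1.$$

A *term* consists of $w$ independent uniform pairs $(l_i,t_i)\in[d]\times[-1,1]$. A point $z$ satisfies it if $z_{l_i}\ge t_i$ for all $i$. Draw a Poisson number of independent terms, with mean $\lambda_0(4/3)^w$. Let $f(z)=1$ if $z$ satisfies at least one of them, and set

$$y(x,u)=f(x-gu\mathbf 1),\qquad u\in\{0,1\}.$$

Assumption 3.1 holds, since $y(x,u)\le f(x)\le y(x+g\mathbf 1,u')$. The classifier $x\mapsto f(x-g\mathbf 1)$ has zero error.

Let $F$ be the distribution function of the uniform law on $[-1,1]$, and put $M(z)=\frac1d\sum_lF(z_l)$. The expected number of terms satisfied by $z$ is

$$\lambda(z)=\lambda_0\big(\tfrac43M(z)\big)^w.$$

The expected number satisfied by both $z$ and $z'$ is $\lambda(z\wedge z')$, where $\wedge$ is the coordinatewise minimum.

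Count the test agent as agent $N=n+1$. If agent $j$ moves by $v_j$, its outcome is $f(z_j)$, where $z_j=X_j+v_j-gU_j\mathbf 1$. Hölder's inequality gives $\|v_j\|_1\le(g+s)d$, and so $\|z_j-X_j\|_1\le0.02d$.

In the *ideal process*, each outcome is instead a fresh coin with success probability $1-e^{-\lambda(z_j)}$.

*Step 2: the two processes are close.* We have $\mathbb EM(X_j)=3/4$, and $\mathbb EM(X_i\wedge X_j)=2/3$ for $i\ne j$. The summands lie in $[1/2,1]$. By Hoeffding's inequality, except with probability $N^2e^{-d/1250}$,

$$M(X_j)\ge0.74,\qquad M(X_i\wedge X_j)\le\tfrac23+0.01\qquad\text{for all }j\text{ and all }i\ne j.$$

Since $F$ is $\frac12$-Lipschitz, every choice of affordable moves then gives $M(z_j)\ge0.73$ and $M(z_i\wedge z_j)\le0.7$. With $\xi=0.96^w$, this implies

$$\lambda(z_i\wedge z_j)\le\xi\min\{1,\lambda(z_j)\}.\tag{6}$$

Condition on such features, on all $U_j$, and on the experimenter's randomness. A string $o\in\{0,1\}^N$ of outcomes now determines all the points $z_j$. Its real probability is the probability that $f(z_j)=o_j$ at these fixed points. Its ideal probability is the product of the $N$ marginal probabilities.

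We may assume $N\xi\le1$, since otherwise the conclusion of this step is trivial. Split the possible terms satisfied by these points into those *shared* by at least two points and those *private* to one. By (6), no shared term is drawn with probability at least $e^{-N^2\xi}$. The private terms of $z_j$ have mean count $\lambda_j'\in[(1-N\xi)\lambda(z_j),\lambda(z_j)]$. Hence, using concavity for the second inequality,

$$e^{-\lambda_j'}\ge e^{-\lambda(z_j)},\qquad1-e^{-\lambda_j'}\ge(1-N\xi)\big(1-e^{-\lambda(z_j)}\big).$$

Poisson counts on disjoint sets are independent, so

$$\Pr_{\rm real}[o]\ge e^{-N^2\xi}(1-N\xi)^N\Pr_{\rm ideal}[o]\ge(1-2N^2\xi)\Pr_{\rm ideal}[o].$$

The total variation distance between the processes is therefore at most

$$2N^2\xi+N^2e^{-d/1250}\le3N^2e^{-w/1250}.$$

*Step 3: the ideal process has large error.* For the test agent, $\mathrm{Var}\,M(X)=1/(48d)$. Thus $|M(X)-3/4|\le1/(2\sqrt d)$ with probability at least $11/12$. Fix such an $X$ and the output classifier. The agent's move does not depend on $U$.

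If the agent is rejected, consider $U=0$. Bernoulli's inequality gives

$$\lambda(X)\ge\lambda_0\Big(1-\frac2{3\sqrt d}\Big)^w\ge\lambda_0/3=8\varepsilon.$$

The error probability is at least $\frac12(1-e^{-8\varepsilon})\ge3\varepsilon$.

If the agent is accepted after a move $v$, consider $U=1$. Replacing $v$ by its positive part can only increase $M$, and $F(t)\le(1+t)/2$ for $t\ge-1$. Hence $M(X+v-g\mathbf 1)\le M(X)+s/2$, and

$$\lambda(X+v-g\mathbf 1)\le\lambda_0\exp\big(\tfrac23+\tfrac23sw\big)\le2.$$

The error probability is at least $\frac12e^{-2}\ge3\varepsilon$.

The ideal error is thus at least $\frac{11}{12}\cdot3\varepsilon\ge2\varepsilon$, while the real error is at most $\varepsilon$. By Step 2,

$$N\ge\sqrt{\varepsilon/3}\;e^{w/2500}.$$

Finally, $\varepsilon\le1/576$ gives $\ln(1/\lambda_0)\ge\frac12\ln(1/\varepsilon)$. So $w\ge\frac12\min\{\sqrt d,\ln(1/\varepsilon)/s\}-1$, and the theorem follows. ∎

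**Proof of Corollary 6.2.** Put $s=\delta d^{-1/p}$. Theorem 6.1 gives the lower bound. If $1/s\le\sqrt d$, Theorem 4.6 gives the upper bound.

Otherwise, note that $g=\beta=0$ makes the outcome a monotone function $f$ of the features alone. Harms and Yoshida (2022, Theorem 1.7) learn monotone functions under product distributions to error $\eta$ from $(d/\eta)^{O(\sqrt d/\eta^2)}$ samples. Take $\eta=(\varepsilon/12)^2$, amplify the success probability to $1-\eta$ by repetition and validation, and let $R$ be the learned positive region.

Let $T$ round up to $s\mathbb Z^d$, which is an affordable move, and put $\nu(z)=\Pr[X\in R,\ T(X)=z]$. By monotonicity, $\nu(\{f=0\})\le\eta$. Deploy $h_A$, with $A$ drawn from Lemma 4.5 at $K=\eta^{-1/2}$. As in the proof of Theorem 4.6, the expected error is at most $2\eta+2\sqrt\eta\le\varepsilon$. ∎
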